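# A short proof of two-sided convergence on an invariant segment for a nanoelectromechanical model with the Casimir force

Claude

*Autonomous unpublished manuscript*

**Relevance.** Konchakovska and Sidorov proved that two-sided approximations converge for the Dirichlet problem modeling a nanoelectromechanical system with the Casimir force. Their theorem assumes that a segment $\langle0,\beta\rangle$, $0<\beta<1$, is invariant and that an explicit Lipschitz bound $\gamma$ is less than one.

**Goal.** To prove this theorem, with its error estimate, by simpler means.

**Research methods.** One order inequality for the Hammerstein operator is iterated. Compactness, continuity of the operator and fixed point theorems are not used.

**The results.** The theorem is proved for a bounded plane domain with a piecewise smooth boundary and for continuous non-negative coefficients that are not all identically zero. A separate convexity argument shows that, in the same setting, invariance alone gives geometric convergence.

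**Conclusions.** Existence, uniqueness on the segment and the error estimate all follow from the shrinking of the brackets formed by the approximations. The condition $\gamma<1$ is needed only to obtain the particular rate $\gamma^k$.

**Keywords:** *two-sided approximations, Green's function, invariant conical segment, isotone operator, convex operator, Casimir force.*

## 1. Introduction

Stationary states of electrostatic membranes are described by elliptic equations with a singular nonlinearity [1]. Monotone iteration from below is a standard way to construct the minimal solution [2]. If an iteration from above converges to the same function, every step also gives a guaranteed error bound.

Konchakovska and Sidorov developed this method for a model that includes the Casimir force and an external pressure [3]. They write the problem as an equation $u=T(u)$. Their Theorem 3.1 states that if $\langle0,\beta\rangle$ is invariant for $T$ and a Lipschitz bound $\gamma$ is less than one, then the iterations started at $0$ and $\beta$ converge from two sides to a positive solution, the only one on that segment.

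Section 3 gives a short, self-contained proof of this theorem. Section 4, which is not needed for that proof, removes the hypothesis $\gamma<1$.

## 2. NEMS with the Casimir force and the known convergence proofs

In a nanoelectromechanical system (NEMS), an elastic plate with normalized deflection $u$ is attracted to a rigid one. The Coulomb force is proportional to $(1-u)^{-2}$ and the Casimir force to $(1-u)^{-4}$. Both are increasing and convex for $u<1$.

The proof in [3] starts with a five-part lemma on $T$. It obtains the limits of the two sequences from complete continuity of $T$ and normality of the cone, and then identifies them by a Lipschitz estimate.

The simplest alternative known to the present author is the textbook one: prove the Lipschitz estimate, apply Banach's contraction principle, and prove monotonicity separately. The proof below shares the mean value estimate with that argument. It dispenses with the contraction principle and with the steps inside it, namely the summation of a geometric series and the passage to the limit by continuity of $T$. A single inequality gives both monotonicity and the rate, and uniqueness needs no further estimate. Since the contraction argument is already short, the gain over it is modest.

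The devices used are classical, and no new fixed point principle is claimed.

- Inequality (3.3) combines Blackwell's monotonicity and discounting conditions [4].
- Locating a fixed point by nested order intervals is a standard idea. An abstract form is given by Rus [5, Lemma 2.1 and Theorem 2.13].
- The induction in Section 4 is the method of Du [6] for isotone convex operators. Earlier uniqueness results for such operators are in [7], and Du's theorem is applied to a power of an operator in [8, §5.1.4.2].

Du's theorem requires the upper end of the segment to be mapped strictly below itself, which can fail for $T$. The step specific to this model is the proof that it holds for $T^2$ whenever $T$ is not constant.

## 3. The research method

Let $\Omega\subset\mathbb R^2$ be a bounded domain with a piecewise smooth boundary, let $\lambda,\mu>0$, and let $f,g,P\in C(\bar\Omega)$ be non-negative. The problem is

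$$-\Delta u=F(\mathbf x,u),\quad u>0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{3.1}$$

where

$$F(\mathbf x,t)=\frac{\lambda f(\mathbf x)}{(1-t)^2}+\frac{\mu g(\mathbf x)}{(1-t)^4}+P(\mathbf x).$$

We assume $f+g+P\not\equiv0$. This is implicit in [3], since otherwise there is no positive solution.

Let $G$ be the Dirichlet Green's function of $-\Delta$ in $\Omega$, and put

$$\mathcal Gh(\mathbf x)=\int_\Omega G(\mathbf x,\mathbf s)h(\mathbf s)\,d\mathbf s.$$

Only the following classical linear facts are used [9, Chapters 2 and 4]. The function $G$ is positive for distinct points of $\Omega$. For $h\in C(\bar\Omega)$, the function $\mathcal Gh$ belongs to $C(\bar\Omega)$, vanishes on $\partial\Omega$, and satisfies $-\Delta\mathcal Gh=h$ in the sense of distributions.

Inequalities between functions are pointwise, and $\|\cdot\|$ is the maximum norm. Fix $0<\beta<1$ and define

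$$\langle0,\beta\rangle=\{u\in C(\bar\Omega):0\le u\le\beta\},\qquad T(u)=\mathcal G\,F(\cdot,u),$$

$$\gamma=\frac{2\lambda\|\mathcal Gf\|}{(1-\beta)^3}+\frac{4\mu\|\mathcal Gg\|}{(1-\beta)^5}. \tag{3.2}$$

**Definition.** As in [3], a solution of (3.1) is understood in the generalized sense, as a continuous fixed point of $T$. The segment $\langle0,\beta\rangle$ is *invariant* if $T(\beta)\le\beta$. The other endpoint condition, $T(0)\ge0$, always holds.

**Lemma.** *For $u,v\in\langle0,\beta\rangle$ and a constant $c\ge0$,*

$$u\le v+c\quad\Longrightarrow\quad T(u)\le T(v)+\gamma c. \tag{3.3}$$

**Proof.** For $0\le t\le\beta$,

$$0\le\partial_tF(\cdot,t)\le L:=\frac{2\lambda f}{(1-\beta)^3}+\frac{4\mu g}{(1-\beta)^5}.$$

Hence $F(\cdot,u)\le F(\cdot,v)+cL$ by the mean value theorem. Apply $\mathcal G$ and use $\mathcal GL\le\gamma$. ∎

Let the segment be invariant. The case $c=0$ shows that $T$ is isotone and that $0\le T(u)\le T(\beta)\le\beta$ on the segment. So $T$ can be iterated, and the two-sided process is

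$$v_k=T^k(0),\qquad w_k=T^k(\beta),\qquad k=0,1,2,\dots \tag{3.4}$$

Applying the lemma $k$ times to each of the inequalities $0\le u$, $u\le\beta$ and $\beta\le0+\beta$ gives

$$v_k\le T^k(u)\le w_k\le v_k+\gamma^k\beta\qquad\text{for all }u\in\langle0,\beta\rangle. \tag{3.5}$$

Now let $\gamma<1$, so that $\|w_k-v_k\|\to0$. Taking $u=v_1$ and $u=w_1$ in (3.5) shows that the brackets $\langle v_k,w_k\rangle$ are nested. The pointwise supremum $u^*=\sup_kv_k$ therefore satisfies

$$v_0\le v_1\le\dots\le u^*\le\dots\le w_1\le w_0. \tag{3.6}$$

Both sequences thus converge uniformly to $u^*$. In particular, $u^*$ is continuous and is the only function lying in all the brackets.

By isotonicity, $v_{k+1}\le T(u^*)\le w_{k+1}$ for every $k$, so $T(u^*)=u^*$. By (3.5), any fixed point in $\langle0,\beta\rangle$ lies in all the brackets, so it equals $u^*$. Finally, $u^*\ge v_1=\mathcal G(\lambda f+\mu g+P)>0$ in $\Omega$.

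This completes the proof of the theorem of [3].

**Theorem 3.1.** *Under the assumptions on $\Omega,\lambda,\mu,f,g,P$ stated above, let $0<\beta<1$, $T(\beta)\le\beta$ and $\gamma<1$. Then problem (3.1) has exactly one solution $u^*$ in $\langle0,\beta\rangle$, and it is positive in $\Omega$. The sequences (3.4) enclose $u^*$ as in (3.6) and converge to it in $C(\bar\Omega)$.*

The error estimate of [3] is contained in (3.5) and (3.6):

$$\Big\|u^*-\frac{v_k+w_k}{2}\Big\|\le\frac12\|w_k-v_k\|\le\frac12\gamma^k\beta. \tag{3.7}$$

## 4. Convergence without the condition $\gamma<1$

The condition $\gamma<1$ was used above only to obtain $\|w_k-v_k\|\to0$. Let us derive this from $T(\beta)\le\beta$ alone. The brackets remain nested, because (3.5) holds for every value of $\gamma$.

If $f\equiv g\equiv0$, then $T$ is constant and $v_k=w_k$ for $k\ge1$. Suppose therefore that the open set $U=\{\mathbf x\in\Omega:f(\mathbf x)+g(\mathbf x)>0\}$ is non-empty, and put

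$$q=\|w_2\|/\beta.$$

We first show that $q<1$. Otherwise $w_2(\mathbf x_0)=\beta$ at some point $\mathbf x_0$, which lies in $\Omega$ because $w_2$ vanishes on $\partial\Omega$. Since $w_2\le w_1\le\beta$,

$$0=w_1(\mathbf x_0)-w_2(\mathbf x_0)=\int_\Omega G(\mathbf x_0,\mathbf s)\big[F(\mathbf s,\beta)-F(\mathbf s,w_1(\mathbf s))\big]\,d\mathbf s.$$

The expression in square brackets is continuous and non-negative, so it vanishes in $\Omega$. For $\mathbf s\in U$ the function $F(\mathbf s,\cdot)$ is strictly increasing, and hence $w_1\equiv\beta$ on $U$. This contradicts $-\Delta w_1=F(\cdot,\beta)>0$ on $U$.

Next, each $F(\mathbf s,\cdot)$ is convex and $G>0$. So for $u,v\in\langle0,\beta\rangle$ and $0\le\theta\le1$,

$$T\big((1-\theta)u+\theta v\big)\le(1-\theta)T(u)+\theta T(v).$$

Since $T$ is isotone, the same inequality holds for $T^2$. We claim that

$$w_{2n}\le(1-q^n)v_{2n}+q^n\beta. \tag{4.1}$$

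For $n=0$ this is an equality. Applying $T^2$ to (4.1), and using $w_2\le q\beta$ and $v_{2n+2}\ge0$, gives

$$w_{2n+2}\le(1-q^n)v_{2n+2}+q^nw_2\le(1-q^{n+1})v_{2n+2}+q^{n+1}\beta,$$

which completes the induction.

Thus $w_{2n}-v_{2n}\le q^n\beta$, and nesting gives the same bound at the index $2n+1$. The argument following (3.5) now applies unchanged and proves the next statement.

**Theorem 4.1.** *Theorem 3.1 remains true when the hypothesis $\gamma<1$ is deleted and its other hypotheses are kept. If $f+g\not\equiv0$, then $q=\|T^2(\beta)\|/\beta<1$ and*

$$\Big\|u^*-\frac{v_k+w_k}{2}\Big\|\le\frac12\|w_k-v_k\|\le\frac12q^{\lfloor k/2\rfloor}\beta. \tag{4.2}$$

## 5. Test problem

The following exact calculation shows that Theorem 4.1 covers parameters that Theorem 3.1 does not. Let $\Omega$ be the unit disk, and let

$$f\equiv g\equiv1,\qquad P\equiv0,\qquad\lambda=\frac9{32},\qquad\mu=\frac{81}{512}.$$

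Here $F=F(t)$ and $\mathcal G1=(1-|\mathbf x|^2)/4$. Invariance therefore means $F(\beta)\le4\beta$, and $\gamma=F'(\beta)/4$.

The function $F$ is strictly convex, with $F(1/4)=1$ and $F'(1/4)=4$. Hence $\beta=1/4$ gives the only invariant segment of the form $\langle0,\beta\rangle$, and for it $\gamma=1$. Moreover, $T$ is not a contraction of this segment in the maximum norm, since $\|T(\beta)-T(\beta-c)\|/c\to1$ as $c\downarrow0$.

We have $w_1=(1-|\mathbf x|^2)/4$, which equals $\beta$ at the center. The function $w_2$ is radial and decreases with the radius. Using $G(\mathbf 0,\mathbf s)=\frac1{2\pi}\ln\frac1{|\mathbf s|}$ and $\tau=|\mathbf s|^2$, we obtain

$$q=4w_2(\mathbf 0)=\frac12\int_0^1\Big[\Big(1+\frac\tau3\Big)^{-2}+\Big(1+\frac\tau3\Big)^{-4}\Big]\ln\frac1\tau\,d\tau=2\ln\frac43+\frac{15}{64}<0.81.$$

By (4.2), the error of the midpoint approximation is at most $\frac18(0.81)^{\lfloor k/2\rfloor}$.

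## 6. Conclusions

The convergence theorem of [3] and its error estimate follow from iterating the single inequality (3.3). For problem (3.1), under the assumptions of Section 3, the two-sided process converges geometrically on every invariant segment $\langle0,\beta\rangle$ with $0<\beta<1$, whatever the value of $\gamma$. Uniqueness is asserted only within that segment. When $\gamma<1$ and $f+g\not\equiv0$, both (3.7) and (4.2) hold, and the smaller bound may be used.
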